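# Equational Styles for Node-and-Choice Forms, with Sharp Bounds on Absentmindedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streufert proved that every node-and-choice form is isomorphic to one whose nodes are sequences of choices, and that sets of choices suffice exactly when there is no absentmindedness. Sequences and sets are two of the *equational styles*, in which a node is a word of choices taken modulo a consistent system of monoid identities. This paper treats all such styles.

I show that a style expresses every form whose plays meet each information set at most $d$ times iff it has no nontrivial identity with both sides of length at most $d$. Exactly two styles capture no-absentmindedness, and each of the others expresses a form with unbounded absentmindedness.

I then classify, up to isomorphic equivalence, the styles whose monoids are groups and the styles in which a choice can never be undone. Continuum many classes arise. Finally, for any two equational styles, equivalence of their categories already implies isomorphic equivalence.

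*Keywords:* extensive form, isomorphic enclosure, variety of monoids.

## 1. Introduction

### 1.1. Specification styles

A node of a game tree can be named by recording the choices which lead to it. Streufert 2019b (henceforth "SF") compares two such records within the category **NCF** of node-and-choice forms. SF Theorem 3.2 shows that every form is isomorphic to a choice-sequence form. SF Theorem 4.2 and Corollary 4.3 show that the forms with no-absentmindedness are, up to isomorphism, the choice-set forms.

In both styles the nodes lie in a monoid, and making a choice multiplies the current node by that choice. The styles differ in the identities which the multiplication obeys. Sequences obey no nontrivial identity, while sets obey $xy=yx$ and $x^2=x$. Other identities give other records: multisets of choices, choices listed in order of first use, parities of choices, or sets of short subsequences. I call all these *equational styles*, and call their nontrivial identities *laws*.

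### 1.2. General motivation

SF's theorems build on Kline and Luckraz 2016 and Streufert 2019a. They were extended from forms to games in Streufert 2020 (Theorem 4.5 and Corollary 4.9). Streufert 2021 places the choice-set result in a category where information sets may share actions. These are the closest results I know, and the only equational styles they treat are sequences and sets.

Three questions remain. How much absentmindedness can a given style accommodate? When do two styles express the same forms? And could styles which express different forms still have equivalent categories, under a translation that does not send each form to an isomorphic form?

### 1.3. Results

Say that a form has *degree* at most $d$ if no play meets an information set more than $d$ times.

[1] Theorem 3.2 shows that an equational style expresses all forms of degree at most $d$ iff it has no law with both sides of length at most $d$. SF's two theorems are the "if" direction for sequences at $d=\infty$ and for sets at $d=1$.

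[2] Theorem 3.4 shows that exactly two equational styles capture no-absentmindedness. Every other one expresses a form of infinite degree.

[3] Theorem 4.3 determines all the styles isomorphically equivalent to a given style, provided that the given style is a group style or is *cumulative*. Cumulative means that a record which has changed can never return to its old value, as with sequences, multisets, and sets. The complete invariant is a subsystem of the laws which I call the *core*. A group style, or a style which retains the number of times each choice is made, is equivalent to no other equational style. Proposition 4.5 exhibits continuum many inequivalent styles.

[4] Theorem 4.6 shows that any two equational styles with equivalent categories are isomorphically equivalent.

Results [1] and [2] have short proofs, and most of the work lies in [3] and [4]. Results [1], [2], and [4] cover every equational style. Section 5.2 states the case which [3] leaves open.

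### 1.4. Sources of the ideas

Equational theories and their free algebras go back to Birkhoff 1935. The view of lists, multisets, and sets as free monoids with added laws is familiar from the Boom hierarchy (Bunkenburg 1994). Degrees of absentmindedness appear in Tewolde et al. 2024. Lemma 3.1 adapts the first-disagreement argument in SF Lemma B.4.

Cumulativity is what semigroup theorists call $\mathcal R$-triviality, and its link to the identity $(xy)^nx=(xy)^n$ is classical (Brzozowski and Fich 1980). Appendix A uses the standard shortlex normal forms. It also uses simple paths in Cayley graphs, on which see McCammond, Rhodes, and Steinberg 2011. Appendix B begins by characterizing a small object categorically, a method found in Freyd 1964.

### 1.5. Organization

Section 2 defines the styles, Section 3 concerns enclosure, and Section 4 concerns equivalence. Section 5 discusses games and open questions. The longer proofs are in Appendix A (cores) and Appendix B (equivalences of categories).

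## 2. The Subcategories of Equational Forms

### 2.1. Forms and histories

As in SF, a *form* $\Phi=(I,T,(C_i)_{i\in I},\otimes)$ has a set $I$ of players, a set $T$ of nodes, and disjoint sets $C_i$ of choices with union $C$. It has a root $t^o$ and feasible sets $F(t)\subseteq C$ such that

- $\otimes$ is a bijection from $\{(t,c)\mid c\in F(t)\}$ onto the nonempty set $T\setminus\{t^o\}$,
- every node is reached from $t^o$ by finitely many applications of $\otimes$,
- the *information sets* $F^{-1}(c)=\{t\mid c\in F(t)\}$ are nonempty, and any two are equal or disjoint, and
- each $F(t)$ is included in some $C_i$.

Consequently any two feasible sets are equal or disjoint. Write $F(H)$ for the feasible set shared by the nodes of an information set $H$. Write $\preccurlyeq$ and $\prec$ for weak and strict precedence. A form has *no-absentmindedness* iff no information set contains nodes $t\prec t'$.

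A morphism of **NCF** consists of maps $\iota$, $\tau$, $\delta$ on players, nodes, and choices such that $\delta(C_i)\subseteq C'_{\iota(i)}$, and $\tau(t\otimes c)=\tau(t)\otimes'\delta(c)$ whenever $c\in F(t)$. It need not preserve the root. It is an isomorphism iff all three maps are bijections (SF Theorem 2.4). Renaming a form's nodes by a bijection gives an isomorphic form (SF Lemma A.15).

For full subcategories of **NCF**, write $\mathbf A\sqsubseteq\mathbf B$ iff each object of $\mathbf A$ is isomorphic to an object of $\mathbf B$. This is SF's *isomorphic enclosure*. Enclosure in both directions is *isomorphic equivalence*, written $\mathbf A\approx\mathbf B$.

Let $C^*$ be the monoid of finite words over $C$, with empty word $1$. Define the *history* of a node by $h(t^o)=1$ and $h(t\otimes c)=h(t)c$. Then $t\preccurlyeq t'$ iff $h(t)$ is a prefix of $h(t')$.

Conversely, suppose a set $W$ of words is closed under prefixes and contains a nonempty word. Suppose also that the sets $\{c\mid wc\in W\}$, for $w\in W$, are pairwise equal or disjoint. Then $w\otimes c=wc$ makes $W$ a one-player form. I will specify examples in this way.

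### 2.2. Theories

A *substitution* is a homomorphism between monoids of words. It may erase letters by sending them to $1$. A *theory* $E$ is a congruence $\equiv_E$ on the words over a countably infinite alphabet such that

[a] $\equiv_E$ is preserved by all substitutions, and

[b] $x\not\equiv_E1$ for each letter $x$.

Theories correspond to the nontrivial varieties of monoids. Since two words involve only finitely many letters, renaming extends $\equiv_E$ to any alphabet. I omit the subscript when possible.

A *law* of $E$ is a pair of distinct equivalent words $u,v$. Its *length* is $\max\{|u|,|v|\}$. The following fact will be used often. It holds by [b], after erasing all other letters.

$(*)$ If $u\equiv v$ and a letter occurs exactly once in $u$, then that letter occurs in $v$.

Here are some theories, with $k\geq1$.

| Theory | Two words are equivalent iff they have the same |
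|---|---|
| $\mathsf{seq}$ | letter at every position, and the same length |
| $\mathsf{set}$ | set of letters |
| $\mathsf{ord}$ | list of letters in order of first occurrence |
| $\mathsf{bag}$ | number of occurrences of each letter |
| $\mathsf{par}$ | parity of the number of occurrences of each letter |
| $\mathsf{sub}_k$ | set of subsequences of length at most $k$ (Simon 1975) |
| $\mathsf{deck}_k$ | number of occurrences of each subsequence of length at most $k$ |

The theory $\mathsf{ord}$ is generated by $xyx\equiv xy$. The last two relations are preserved by a substitution $\theta$ because a subsequence of $\theta(u)$ of length at most $k$ draws on the images of at most $k$ positions of $u$.

### 2.3. Objects

Let $[w]$ be the class of $w$ in the monoid $M_E(C)=C^*/{\equiv_E}$. An *$E$-form* is a form such that

[E1] $T$ is a subset of $M_E(C)$ which contains $[1]$, and

[E2] $t\otimes c=t\,[c]$ whenever $c\in F(t)$.

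Let $\mathbf{EqF}(E)$ be the full subcategory of $E$-forms. Identify a $\mathsf{seq}$-class with its one word, and a $\mathsf{set}$-class with its set of letters. Then $\mathbf{EqF}(\mathsf{seq})$ and $\mathbf{EqF}(\mathsf{set})$ are SF's **CsqF** and **CsetF** (see SF Propositions 3.1(h) and 4.1(f)).

Say that $E$ *separates* $\Phi$ iff distinct nodes of $\Phi$ have inequivalent histories.

**Proposition 2.1.** *A form is isomorphic to an $E$-form iff $E$ separates it. In that case $t\mapsto[h(t)]$, with the identity maps on players and choices, is such an isomorphism.* (Proof here.)

*Proof.* In an $E$-form, $t=t^o[h(t)]$ for each $t$. So $E$ separates every $E$-form. An isomorphism preserves the root and renames the letters of histories bijectively, so it preserves separation. Conversely, if $E$ separates $\Phi$, then $t\mapsto[h(t)]$ is injective. Renaming the nodes by this map yields a form satisfying [E1] and [E2]. ∎

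Thus $\mathbf{EqF}(E)\sqsubseteq\mathbf{EqF}(E')$ iff $E'$ separates every form which $E$ separates. The next proposition shows that equational styles also cover many specifications in which no identities are mentioned.

**Proposition 2.2.** *Let $\mathcal M$ be a class of monoids which is closed under direct products and has a nontrivial member. Let $E$ consist of the identities valid throughout $\mathcal M$. Then $E$ separates $\Phi$ iff there are $M\in\mathcal M$, a map $\lambda:C\to M$, and an injection $\tau:T\to M$ with $\tau(t\otimes c)=\tau(t)\lambda(c)$ whenever $c\in F(t)$.* (Proof here.)

*Proof.* Given $M$, $\lambda$, and $\tau$, extend $\lambda$ to words. Then $\tau(t)=\tau(t^o)\lambda(h(t))$, so nodes with equivalent histories are equal. Conversely, for each pair of distinct nodes, choose a member of $\mathcal M$ and a map from $C$ to it under which the two histories have different values. Let $M$ and $\lambda$ be the products of these, and let $\tau=\lambda\circ h$. ∎

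## 3. Isomorphic Enclosure

### 3.1. The degree which a style guarantees

For an information set $H$, obtain $h_H(t)$ from $h(t)$ by erasing the letters outside $F(H)$. The *degree* of a form is the supremum of $|h_H(t)|$ over all $t$ and $H$. For $d\in\{1,2,\dots,\infty\}$, let $\mathbf{NCF}_d$ be the full subcategory of forms of degree at most $d$. Then $\mathbf{NCF}_\infty=\mathbf{NCF}$, and $\mathbf{NCF}_1$ consists of the forms with no-absentmindedness.

The next lemma says that the order between choices at different information sets is always redundant.

**Lemma 3.1.** *In any form, $t\preccurlyeq t'$ iff $h_H(t)$ is a prefix of $h_H(t')$ for every $H$. In particular, the family $(h_H(t))_H$ determines $t$.* (Proof here.)

*Proof.* The forward direction is immediate. Suppose $t\not\preccurlyeq t'$, and let $w$ be the longest common prefix of the two histories. Then $h(t)$ begins with $wa$ for some choice $a$. Let $H=F^{-1}(a)$, and obtain $w_H$ from $w$ by erasing the letters outside $F(H)$.

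Either $h(t')=w$, or $h(t')$ begins with $wb$ for some $b\neq a$. In the second case $b\in F(H)$, because $a$ and $b$ are feasible at the same node. In both cases $w_Ha$ is a prefix of $h_H(t)$ but not of $h_H(t')$. ∎

**Theorem 3.2.** *Let $E$ be a theory and let $1\le d\le\infty$. Then $\mathbf{NCF}_d\sqsubseteq\mathbf{EqF}(E)$ iff $E$ has no law of length at most $d$.* (Proof here.)

*Proof.* I use Proposition 2.1. Suppose a form of degree at most $d$ has distinct nodes $t,t'$ with $h(t)\equiv h(t')$. Lemma 3.1 gives an $H$ with $h_H(t)\neq h_H(t')$. Erasing letters is a substitution, so $h_H(t)\equiv h_H(t')$. This is a law of length at most $d$.

Conversely, let $u\equiv v$ be a law of length $m\le d$. The words of length at most $m$ over the letters of $uv$ constitute a form with one information set and degree $m$. Both $u$ and $v$ are nodes, so $E$ does not separate it. ∎

By $(*)$, no theory has a law of length $1$. So every equational style expresses all forms with no-absentmindedness.

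At each higher finite degree there is an analogue of the choice-set theorem. Part (b) below uses a theorem of Krasikov and Roditty 1997: if $n\geq k\geq\lfloor\frac{16}{7}\sqrt n\rfloor+5$, then a binary word of length $n$ is determined by the multiset of its subsequences of length $k$.

**Corollary 3.3.** *Let $d$ be finite. (a) $\mathbf{NCF}_d\sqsubseteq\mathbf{EqF}(\mathsf{sub}_k)$ iff $k\geq d$. (b) $\mathbf{NCF}_d\sqsubseteq\mathbf{EqF}(\mathsf{deck}_k)$ if $k\geq\lfloor\frac{16}{7}\sqrt d\rfloor+5$.* (Proof here.)

*Proof.* (a) A word of length at most $k$ is the longest member of its set of subsequences. So $\mathsf{sub}_k$ has no law of length at most $k$. It does have the law $x^k\equiv x^{k+1}$.

(b) The two sides of a law of $\mathsf{deck}_k$ have a common length $n>k$. Some letter-to-letter substitution turns them into distinct binary words, which remain equivalent. The cited theorem then implies $n>d$. ∎

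### 3.2. Enclosure in the opposite direction

A style may express more than Theorem 3.2 guarantees. For example, $\mathsf{bag}$ has a law of length $2$. Yet it separates $\{1,a,b,aa,ab\}$, which is the absentminded driver of Piccione and Rubinstein 1997. Only two styles have no such surplus at their guaranteed finite degree.

**Theorem 3.4.** *The following are equivalent for a theory $E$.*

*(a) $\mathbf{EqF}(E)\approx\mathbf{NCF}_1$.*

*(b) Every $E$-form has finite degree.*

*(c) $xyx\equiv_Exy$.*

*(d) $E$ is $\mathsf{set}$ or $\mathsf{ord}$.* (Proof here.)

*Proof.* (a)⇒(b) and (d)⇒(c) are immediate.

(b)⇒(c). Take distinct letters $a_1,z_1,a_2,z_2,\dots$ and let $w_n=a_1z_1\cdots a_nz_n$. The words $w_n$ and $w_na_k$, for $n\geq0$ and $k\geq1$, constitute a form of infinite degree. By (b) and Proposition 2.1, two distinct nodes are equivalent. By $(*)$ applied to the letters $z_i$, they have the same $n$. So one is $w_na_k$, and the other is $w_n$ or $w_na_\ell$ with $\ell\neq k$. By $(*)$ again, $k\le n$. Erasing all letters but $a_k$ and $z_n$ gives $a_kz_na_k\equiv a_kz_n$.

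(c)⇒(a). Theorem 3.2 gives $\mathbf{NCF}_1\sqsubseteq\mathbf{EqF}(E)$. Now suppose that $t\prec t'$ share an information set in some form. Write $h(t')=h(t)cw$. Then $c$ is feasible at $t'$, and $h(t')c\equiv h(t')$ by (c). So $E$ does not separate that form.

(c)⇒(d). By (c), $\mathsf{ord}\subseteq E$, and each word is equivalent to a repetition-free word with the same letters. Hence $(*)$ gives $E\subseteq\mathsf{set}$. If $E\neq\mathsf{ord}$, two distinct repetition-free words are equivalent. Some two letters occur in them in opposite orders, so erasing the rest gives $xy\equiv yx$. Since also $x^2\equiv x$, we have $E=\mathsf{set}$. ∎

**Corollary 3.5.** *$\mathbf{NCF}_d\approx\mathbf{EqF}(E)$ iff $(d,E)$ is $(\infty,\mathsf{seq})$, $(1,\mathsf{set})$, or $(1,\mathsf{ord})$.* (Proof here.)

*Proof.* Theorem 3.2 settles $d=\infty$. For finite $d$, Theorem 3.4 shows that the equivalence requires $E\in\{\mathsf{set},\mathsf{ord}\}$, and that it then holds at $d=1$. The law $x^2\equiv x$ and Theorem 3.2 exclude $d\geq2$. ∎

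## 4. Equivalence between Styles

### 4.1. Forks and cores

The theories $\mathsf{set}$ and $\mathsf{ord}$ separate the same forms, although only the first has the law $xy\equiv yx$. The reason is that a form with histories $xy$ and $yx$ must also have the history $xx$, which both theories already confuse with $x$. So information sets can allow one law to hide another. The following definitions isolate the laws which are not hidden.

For distinct words $u$ and $v$, let $P(u,v)$ be the set of words which are prefixes of $u$ or of $v$. Call the pair *linear* if one word is a prefix of the other. Otherwise call it *branching*. A branching pair has the shape $u=wau_1$ and $v=wbv_1$, with distinct *branch letters* $a$ and $b$. Define the *fork*

$$
\langle u,v\rangle=\begin{cases}P(u,v)&\text{if the pair is linear,}\\[1mm] P(u,v)\cup\{sa,sb\mid sa\in P(u,v)\text{ or }sb\in P(u,v)\}&\text{if it is branching.}\end{cases}
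$$

In the linear case every nonempty feasible set is a singleton. In the branching case it is $\{a,b\}$ or a singleton disjoint from $\{a,b\}$. Thus a fork is a finite one-player form.

**Lemma 4.1.** *If $u$ and $v$ are distinct histories of a form, then every word in $\langle u,v\rangle$ is a history of that form.* (Proof here.)

*Proof.* Histories are closed under prefixes. The branch letters, if any, are feasible at a common node, and hence at exactly the same nodes. ∎

Call a law $u\equiv_Ev$ *visible* iff $\{u,v\}$ is the only pair of distinct $E$-equivalent words in $\langle u,v\rangle$. The *core* $E^\circ\subseteq E$ is the theory generated by the visible laws of $E$.

For example, $\mathsf{set}^\circ=\mathsf{ord}^\circ=\mathsf{ord}$. Indeed, $xyx\equiv xy$ is visible in both theories. Conversely, the fork of any law is absentminded by Theorem 3.2. By the proof of Theorem 3.4 it contains an $\mathsf{ord}$-equivalent pair, and a visible law of either theory must be that pair.

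### 4.2. Classification

Call a theory

- *counting* iff equivalent words contain each letter equally often,
- *saturating* iff $(xy)^nx\equiv(xy)^n$ for some $n\geq1$,
- a *group theory* iff $x^n\equiv1$ for some $n\geq2$, and
- *cumulative* iff $uvw\equiv u$ always implies $uv\equiv u$.

The first three kinds are mutually exclusive. Lemma A.3(a) shows that a theory is cumulative iff it is counting or saturating. In Section 2.2, $\mathsf{seq}$, $\mathsf{bag}$, and $\mathsf{deck}_k$ are counting; $\mathsf{set}$, $\mathsf{ord}$, and $\mathsf{sub}_k$ are saturating; and $\mathsf{par}$ is a group theory.

**Theorem 4.2.** *Let $E$ be any theory. (a) $\mathbf{EqF}(E)\approx\mathbf{EqF}(E^\circ)$. (b) If $E$ is not saturating, then $E^\circ=E$.* (Proof A.2.)

**Theorem 4.3.** *Let $E$ and $E'$ be theories.*

*(a) Suppose that $E$ is cumulative, or that $E$ is a group theory, or that one of $E,E'$ includes the other. Then $\mathbf{EqF}(E)\approx\mathbf{EqF}(E')$ iff $E$ and $E'$ have the same core.*

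*(b) Suppose that $E$ is a counting theory or a group theory. Then $\mathbf{EqF}(E)\approx\mathbf{EqF}(E')$ iff $E=E'$.* (Proof A.4.)

**Corollary 4.4.** *If $E$ is not saturating and $E'\subsetneq E$, then $\mathbf{EqF}(E)\sqsubseteq\mathbf{EqF}(E')$ and the reverse enclosure fails.* (Proof here.)

*Proof.* The enclosure follows from Proposition 2.1. Neither theory is saturating, so their cores differ by Theorem 4.2(b). Now apply Theorem 4.3(a). ∎

The enclosure order is also large. For a set $A$ of odd primes, let $E_A$ be the counting theory generated by the laws $(x^ny^n)^2\equiv(y^nx^n)^2$ for $n\in A$. These identities are due to Isbell 1970.

**Proposition 4.5.** *$\mathbf{EqF}(E_A)\sqsubseteq\mathbf{EqF}(E_B)$ iff $B\subseteq A$. In particular, there are continuum many pairwise inequivalent equational styles.* (Proof here.)

*Proof.* If $B\subseteq A$, then $E_B\subseteq E_A$, which gives the enclosure. Otherwise take $n\in B\setminus A$. The theory $E_B$ does not separate the fork of the law indexed by $n$. It suffices to show that each node of this fork is $E_A$-equivalent only to itself.

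Suppose not. Then some node has a factor $(X^mY^m)^2$, where $m\in A$ and the words $X,Y$ do not commute. Call a maximal block of equal letters a *run*. Apart from its last letter, a node is a prefix of one side of the law. So it has at most five runs. If $X$ or $Y$ contained both letters, its $m$th power would have at least $2m\geq6$ runs. Hence $X$ and $Y$ are nonempty powers of different letters.

The first $Y^m$ is then a whole run of the node, and at least $2m$ letters follow it. So it is a whole run of one side of the law, and has length $n$. Thus $m$ divides $n$, which is impossible for distinct primes. ∎

### 4.3. Equivalence of categories

SF Section 3.2 observes that isomorphic equivalence implies equivalence of categories. For equational styles the converse holds too.

**Theorem 4.6.** *For any theories $E$ and $E'$, the categories $\mathbf{EqF}(E)$ and $\mathbf{EqF}(E')$ are equivalent iff $\mathbf{EqF}(E)\approx\mathbf{EqF}(E')$.* (Proof B.1.)

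So Theorem 4.3 is equally a classification up to equivalence of categories. Also, by Corollary 3.5, **NCF** and **CsetF** are not equivalent categories. This strengthens SF Corollary 3.5(b), which excludes only an isomorphic equivalence between **NCF** and its no-absentminded subcategory.

## 5. Further Remarks

### 5.1. Games

A game in Streufert 2020 is a form together with utility functions on its plays. Every form carries a game, and an isomorphism of games yields an isomorphism of forms. Conversely, an isomorphism from a game's form becomes an isomorphism of games when the utilities are transported along it. Hence an enclosure between two classes of forms holds iff it holds between the corresponding classes of games. All the above statements about $\sqsubseteq$ and $\approx$ therefore carry over. I do not claim a version of Theorem 4.6 for games.

### 5.2. Future research

[1] Equal cores always imply isomorphic equivalence, by Theorem 4.2(a). I have not settled the converse when the two theories are incomparable and neither is cumulative or a group theory. In Proof A.4, the only missing step is Claim 3.

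[2] The laws here apply to all choices alike. Lemma 3.1 suggests studying laws which depend on the information sets to which their letters belong.

## Appendix A. Cores

Give each letter $c$ a new twin $\bar c$, and define the substitution $\varphi(c)=c\bar c$. There are two ways to undo $\varphi$. Let $\pi_0$ erase the twins. Let $\pi_1$ erase the original letters and send each $\bar c$ to $c$. Then, for a word $s$ and a letter $c$,

$$
\pi_0(\varphi(s))=\pi_1(\varphi(s))=s,\qquad \pi_0(\varphi(s)c)=sc,\qquad \pi_1(\varphi(s)c)=s.
$$

In particular, in every theory, $u\equiv v$ iff $\varphi(u)\equiv\varphi(v)$.

**Lemma A.1.** *Suppose $u\equiv_Ev$ is a branching law, and $\{u,v\}$ is the only pair of distinct equivalent words in $P(u,v)$. Then either*

*(a) the law $\varphi(u)\equiv\varphi(v)$ is visible, or*

*(b) $E$ is saturating, and $sc\equiv s$ for some word $s$ and letter $c$ with $sc\in\langle u,v\rangle$.*

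*Proof.* The pairs $(u,v)$ and $(\varphi(u),\varphi(v))$ have the same branch letters $a,b$. So the nodes of $\langle\varphi(u),\varphi(v)\rangle$ are of two kinds:

- $\varphi(s)$, where $s\in P(u,v)$, and
- $\varphi(s)c$, where $sc\in\langle u,v\rangle$, and hence $s\in P(u,v)\setminus\{u,v\}$.

Take two distinct equivalent nodes. Their images under $\pi_1$ are equivalent members of $P(u,v)$. If the images differ, they are $u$ and $v$, and the nodes are $\varphi(u)$ and $\varphi(v)$.

So if (a) fails, two distinct equivalent nodes have the same image $s$. Then either $\varphi(s)c\equiv\varphi(s)$ with $sc\in\langle u,v\rangle$, or $\varphi(s)a\equiv\varphi(s)b$ with $sa\in\langle u,v\rangle$. In the second case, apply the substitution which sends $b$ to $1$, sends $\bar b$ to $b\bar b$, and fixes all other letters. It fixes $\varphi(s)$, so it yields $\varphi(s)a\equiv\varphi(s)$. Thus the first case always occurs.

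Applying $\pi_0$ gives $sc\equiv s$. Erasing instead all letters but $c$ and $\bar c$ gives $(c\bar c)^nc\equiv(c\bar c)^n$, where $n\geq1$ by $(*)$. ∎

**Proof A.2** (for Theorem 4.2). Write $\equiv$ for $\equiv_E$, and $\equiv^\circ$ for equivalence in the core.

(a) Since $E^\circ\subseteq E$, it suffices to take a form which $E$ does not separate and show that $E^\circ$ does not separate it.

First suppose some history is equivalent to one of its proper prefixes. Let $v$ be a shortest such history, and let $u$ be such a prefix. The proper prefixes of $v$ are pairwise inequivalent. So $u\equiv v$ is visible, and $u\equiv^\circ v$.

Now suppose there is no such history. Choose distinct equivalent histories $u,v$ with $|u|+|v|$ minimal. Every pair of distinct equivalent histories is branching. So such a pair within $P(u,v)$ consists of a prefix of $u$ and a prefix of $v$, and by minimality it is $\{u,v\}$. Thus Lemma A.1 applies. Its alternative (b) is excluded by Lemma 4.1 and this paragraph's supposition. Hence $\varphi(u)\equiv^\circ\varphi(v)$, and so $u\equiv^\circ v$.

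(b) Suppose $E$ is not saturating and $E^\circ\neq E$. Fix a finite alphabet over which the two theories differ. Order its words first by length and then lexicographically. This is a well-order, and it is preserved by concatenation.

Let $v$ be the least word which is $E$-equivalent, but not $E^\circ$-equivalent, to some smaller word. Then $\equiv$ and $\equiv^\circ$ agree on the words smaller than $v$. Let $u$ be the least word in the $E$-class of $v$. It follows that $u<v$ and $u\not\equiv^\circ v$.

Every prefix of $u$ is least in its $E$-class, since otherwise $u$ could be decreased. The same is true of every proper prefix $s$ of $v$. To see this, write $v=sr$, and suppose $s_1<s$ and $s_1\equiv s$. Then $s_1\equiv^\circ s$, so $v\equiv^\circ s_1r$. Also $s_1r<v$, so $s_1r\equiv^\circ u$. Together these contradict $u\not\equiv^\circ v$.

Thus every member of $P(u,v)$ other than $v$ is least in its class. So $\{u,v\}$ is the only pair of distinct equivalent words in $P(u,v)$. If the pair is linear, it is a visible law. If it is branching, then $\varphi(u)\equiv\varphi(v)$ is visible by Lemma A.1. Either way $u\equiv^\circ v$, a contradiction. ∎

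Call a word *simple* for $E$ iff its prefixes are pairwise inequivalent. A nonempty word $w$ is simple iff $E$ separates the form $\langle1,w\rangle$.

**Lemma A.3.** *(a) A theory is cumulative iff it is counting or saturating. (b) Suppose $E$ and $E'$ have the same simple words. If $E$ is counting, saturating, or a group theory, then $E'$ is of the same kind.*

*Proof.* Part (a) follows from Claims 2 and 3. Part (b) follows from Claims 1, 4, and 5. Write $\equiv'$ for $\equiv_{E'}$.

*Claim 1: A theory is counting iff every power of a letter is simple.* If a letter $x$ occurs unequally often on the two sides of a law, erasing the other letters gives $x^i\equiv x^j$ with $i\neq j$. The converse is immediate.

*Claim 2: Counting theories and saturating theories are cumulative.* Suppose $uvw\equiv u$. In a counting theory, $v=1$. In a saturating theory, $u\equiv u(vw)^n\equiv u(vw)^nv\equiv uv$.

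*Claim 3: Suppose $E$ is cumulative and not counting. Let $m\geq1$ be the largest integer for which $x^m$ is simple. Then $(xy)^mx\equiv(xy)^m$.* We have $x^{m+1}\equiv x^j$ for some $j\le m$. Cumulativity gives $x^{j+1}\equiv x^j$, so $j=m$. Substitution gives $(xy)^mxy\equiv(xy)^m$, and cumulativity gives the claim.

*Claim 4: In (b), if $E$ is saturating, so is $E'$.* Take $m$ as in Claim 3. Then $(xy)^mx$ is not simple, so it has two distinct $E'$-equivalent prefixes. Since $y^m$ is simple, erasing $x$ shows that these prefixes contain $y$ equally often. So they are $(xy)^k$ and $(xy)^kx$ for some $k$, and $k\geq1$ by $(*)$.

*Claim 5: In (b), if $E$ is a group theory, so is $E'$.* Let $N\geq2$ be least with $x^N\equiv1$. Then $x^i\equiv x^j$ iff $N$ divides $i-j$. Call a word *divisible* iff each of its letter counts is a multiple of $N$. By cancellation, every nonsimple word has a nonempty factor which is $E$-equivalent to $1$. Erasing letters shows that this factor is divisible.

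Since $x^{N-1}$ is simple and $x^N$ is not, $x^N\equiv'x^j$ for some $j<N$. It suffices to show $j=0$. Suppose $j\geq1$, and let

$$
Y_0=z(xy)^j,\qquad Y=Y_0x,\qquad r=y(xy)^{N-j-1},\qquad W=Y^{N-1}Y_0 .
$$

Then $Yr=z(xy)^N\equiv'Y_0$. Hence

$$
W\equiv'Y^Nr\equiv'Y^jr\equiv'Y^{j-1}Y_0 .
$$

The last word is a proper prefix of $W$. So $W$ is not simple, and it has a nonempty divisible factor $f$.

No nonempty factor of $(xy)^jx$ is divisible. Indeed, a divisible one would contain fewer than $N$ copies of $y$, hence none, and so would be the single letter $x$. Therefore $f$ contains $z$. Being divisible, $f$ contains all $N$ copies of $z$ in $W$, and so is a prefix of $W$. Write $Y^N=Wx=ff_1$. Then $f_1$ is a nonempty divisible suffix of $(xy)^jx$, a contradiction. ∎

**Proof A.4** (for Theorem 4.3). The "if" direction of (a) follows from Theorem 4.2(a), and that of (b) is trivial. For the converses, assume $\mathbf{EqF}(E)\approx\mathbf{EqF}(E')$. Then $E$ and $E'$ separate the same forms. In particular they have the same simple words, so Lemma A.3 shows that the hypothesis of (a) is symmetric in $E$ and $E'$.

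*Claim 1: Every visible branching law $u\equiv_Ev$ belongs to the core of $E'$.* Visibility excludes alternative (b) of Lemma A.1. So $\varphi(u)\equiv_E\varphi(v)$ is visible. Let $K=\langle\varphi(u),\varphi(v)\rangle$. Since $E$ does not separate $K$, neither does $E'$.

Take any distinct $E'$-equivalent nodes $s,t$ of $K$. Then $E'$ does not separate $\langle s,t\rangle$, so neither does $E$. By Lemma 4.1, $\langle s,t\rangle\subseteq K$. Visibility thus implies that $\langle s,t\rangle$ contains $\varphi(u)$ and $\varphi(v)$.

If $(s,t)$ is branching, its branch letters are those of $K$, which are not twins. So no word of $\langle s,t\rangle\setminus P(s,t)$ ends in a twin. Since $\varphi(u)$ and $\varphi(v)$ do end in twins, they lie in $P(s,t)$. Since they are terminal in $K$, it follows that $\{s,t\}=\{\varphi(u),\varphi(v)\}$. Thus this pair is a visible law of $E'$, and applying $\pi_0$ proves the claim.

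*Claim 2: If $u\equiv_Ev$ is visible and $u$ is a proper prefix of $v$, then $E'$ has a visible law $u'\equiv_{E'}v$ in which $u'$ is a proper prefix of $v$.* The word $v$ is not simple, but its longest proper prefix is simple. These two facts hold for $E'$ as well. So exactly one proper prefix of $v$ is $E'$-equivalent to $v$, and no other pair of prefixes is $E'$-equivalent.

*Claim 3: Under the hypothesis of (a), $u'=u$ in Claim 2.* If one theory includes the other, then $u$ and $u'$ are equivalent in the larger theory, and hence equal. If both theories are cumulative, then $u$ and $u'$ must each be the longest proper prefix of $v$.

Finally suppose both are group theories. Write $v=uw$. Then $w\equiv_E1$, so $w$ is not simple. Hence $w$ has prefixes $w_0\equiv_{E'}w_1$ with $|w_0|<|w_1|$. Then $uw_0\equiv_{E'}uw_1$, and visibility gives $u'=uw_0$. So $|u'|\geq|u|$. By symmetry $|u|\geq|u'|$, and thus $u'=u$.

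*Conclusion.* By Claims 1–3, the core of $E$ is included in the core of $E'$. By symmetry the cores are equal, which proves (a). Under the hypothesis of (b), Lemma A.3(b) shows that neither theory is saturating. So each equals its core by Theorem 4.2(b), and (b) follows from (a). ∎

## Appendix B. Equivalences of Categories

**Proof B.1** (for Theorem 4.6). Only the forward direction needs proof. Let $\mathbf S(E)$ be the full subcategory of forms which $E$ separates. By Proposition 2.1 it is equivalent to $\mathbf{EqF}(E)$. It has three properties.

[S1] It contains every form with no-absentmindedness.

[S2] It is closed under adding a new root, at which a single new choice leads to the old root.

[S3] It is closed under adding, at a singleton information set, a new choice which leads to a new terminal node.

[S1] follows from Theorem 3.2. [S2] and [S3] follow from $(*)$ and from erasing the new letter.

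Let $G:\mathbf S(E)\to\mathbf S(E')$ be an equivalence, with quasi-inverse $G'$ and natural isomorphism $\varepsilon:\mathrm{Id}\to G'G$. I will show that $\Phi$ and $G\Phi$ have the same histories, up to a renaming of choices.

An *edge* of a form is a pair $(t,c)$ with $c\in F(t)$. Its *tail* is $t$, its *choice* is $c$, and its *head* is $t\otimes c$. An ordered pair of edges is *consecutive* iff the head of the first is the tail of the second. Morphisms act on edges, and they preserve both consecutiveness and equality of choices. Let $U$ be a form with one edge and one player. Identify the edges of any form $\Phi$ with the morphisms $U\to\Phi$.

*Claim 1: There are bijections $\eta$ from the edges of each $\Phi$ to the edges of $G\Phi$, such that $\eta(fe)=(Gf)(\eta e)$ for each morphism $f$. The corresponding bijections $\eta'$ for $G'$ satisfy $\eta'\eta e=\varepsilon_\Phi e$.*

The form $U$ has a morphism to every object, and has only one endomorphism. The same is therefore true of $GU$. So there are morphisms in both directions between $U$ and $GU$, and their composites are identities. Let $j:U\to GU$ be the resulting isomorphism, and define $\eta e=Ge\circ j$. This is bijective because $G$ is full and faithful, and it commutes with morphisms as claimed.

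Define $j'$ and $\eta'$ likewise. There is only one morphism $U\to G'GU$, so $G'j\circ j'=\varepsilon_U$. Hence $\eta'\eta e=G'Ge\circ\varepsilon_U=\varepsilon_\Phi\circ e$.

Claim 1 has the following consequence for any relation on edges which is invariant under isomorphisms.

$(\dagger)$ If $\eta'$ preserves the relation, then $\eta$ reflects it. If $\eta'$ reflects the relation, then $\eta$ preserves it.

Note also that whatever is proved below about $G$ applies equally to $G'$.

*Claim 2: $\eta$ preserves and reflects consecutiveness.*

Let $L$ be the form with two consecutive edges, two choices, and one player for each choice. The consecutive pairs of $\Phi$ are the images of $L$'s edges under the morphisms $L\to\Phi$. Further, a form has a morphism to $U$ iff it has no consecutive pair.

The form $GL$ has two edges and no morphism to $U$. So its edges are consecutive in one order or the other. By Claim 1, either $\eta$ preserves all consecutive pairs in all forms, or it reverses them all. By [S1], some object has an edge followed by two different edges. Reversal would then give two different edges with the same head, which is impossible. So $\eta$ preserves consecutiveness. So does $\eta'$, and $(\dagger)$ completes the claim.

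An edge leaves the root iff it is not the second edge of a consecutive pair. Hence Claim 2 gives a bijection $\tau$ from the nodes of $\Phi$ to those of $G\Phi$. It sends root to root, and sends the tail and head of each edge $e$ to the tail and head of $\eta e$.

*Claim 3: If edges $e_1,e_2$ of $\Phi$ have the same choice and neither leaves the root, then $\eta e_1,\eta e_2$ have the same choice.*

Let the histories of their tails have lengths $m,n\geq1$. Take distinct letters $a_1,\dots,a_m,b_1,\dots,b_n,c$. Let $Y$ be the form whose nodes are the prefixes of $a_1\cdots a_mc$ and $b_1\cdots b_nc$, with a separate player for each information set. It has no-absentmindedness. Let $g_1,g_2$ be its two edges with choice $c$.

Mapping the two branches of $Y$ along the paths from the root to $e_1$ and $e_2$ defines a morphism $Y\to\Phi$ with $g_i\mapsto e_i$. So it suffices to show that $\eta g_1$ and $\eta g_2$ have the same choice in $GY$. Let $c^*$ be the choice of $\eta g_2$.

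Enlarge $Y$ by adding a second choice, leading to terminal nodes, at the information set of $c$. The enlarged form has no-absentmindedness. It receives two morphisms from $Y$ which differ at exactly the edges $g_1,g_2$: the inclusion, and the morphism sending $c$ to the new choice.

Their images under $G$ differ at exactly $\eta g_1,\eta g_2$. These images agree at the edge immediately before $\eta g_2$, and hence at the tail of $\eta g_2$. So they differ at $c^*$, and thus at every edge with choice $c^*$. Therefore no edge other than $\eta g_1,\eta g_2$ has choice $c^*$.

Suppose that $\eta g_2$ is the only edge with choice $c^*$. Then its tail forms a singleton information set, and its head is terminal by Claim 2. Add a new choice at that tail. By [S3] the resulting form $\Psi$ lies in $\mathbf S(E')$. The inclusion, and the morphism sending $c^*$ to the new choice, are two morphisms $GY\to\Psi$ which differ at $\eta g_2$ and at no other edge.

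Since $G$ is full and essentially surjective, there are two morphisms from $Y$ to a common target which differ at $g_2$ and at no other edge. They agree at $g_1$, and hence at $c$. They agree at the edge immediately before $g_2$, and hence at the tail of $g_2$. So they agree at $g_2$, a contradiction. Thus $\eta g_1$ has choice $c^*$.

*Claim 4: Two edges $e_1,e_2$ of $\Phi$ have the same choice iff $\eta e_1,\eta e_2$ do.*

For edges which do not leave the root, this follows from Claims 2 and 3 and $(\dagger)$. In general, obtain $\Phi^+$ from $\Phi$ by [S2], and let $i:\Phi\to\Phi^+$ be the inclusion. Suppose $\eta e_1,\eta e_2$ have the same choice. Then so do their images under $Gi$, which are $\eta(ie_1)$ and $\eta(ie_2)$. Neither $ie_1$ nor $ie_2$ leaves the root of $\Phi^+$. So these two edges have the same choice, and hence so do $e_1,e_2$.

Thus $\eta$ reflects equality of choices. So does $\eta'$, and $(\dagger)$ shows that $\eta$ preserves it.

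*Conclusion.* Every choice occurs on some edge. So by Claim 4, $\eta$ induces a bijection $\delta$ from the choices of $\Phi$ to those of $G\Phi$, with $\eta(t,c)=(\tau(t),\delta(c))$. By induction from the root, the history of $\tau(t)$ is $\delta(h(t))$. Since $E'$ separates $G\Phi$, it separates $\Phi$. Hence $\mathbf S(E)\subseteq\mathbf S(E')$, and the same argument for $G'$ gives the reverse inclusion. By Proposition 2.1, $\mathbf{EqF}(E)\approx\mathbf{EqF}(E')$. ∎
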